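# Stochastic Partition Function Bounds: A Counterexample and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Wang and Choromanska (2020), which asserts an $O(1/t)$ rate for the Stochastic Partition Function Bound (SPFB) method. That theorem has no non-vacuous proof. Its moment condition is never satisfied as printed, and when the condition is imposed only along the iterates, the conclusion is false: SPFB fails to converge to the minimizer on a logistic regression problem with three data points. We give a short proof that delaying the bound matrix by one iteration restores the rate, for the same step sizes, with no moment assumption, and with the stated constant up to a factor of at most four. For two labels we identify the point to which the unmodified method converges. We also prove their second theorem, the low-rank bound, at full strength, replacing three lemmas and a case analysis by one matrix identity.

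## 1 Introduction

Fitting a log-linear model requires minimizing a sum of log-partition functions. Bound majorization replaces each of them by a quadratic upper bound. Jaakkola and Jordan [11] gave such a bound for two labels, and Jebara and Choromanska [2] extended it to any finite number. Stochastic versions followed in [3, 4]. Wang and Choromanska [1] proposed SPFB, which computes the bound matrix and the gradient from the same random sample. Their analysis adapts that of Byrd et al. [5, Theorem 3.2], which follows Nemirovski et al. [6] and is the simplest argument for such a rate that we know.

A scaling factor that depends on the gradient sample can bias the update. This has been shown for AdaGrad [7], for Polyak step sizes [8], and for language model optimizers [9]. Aravkin et al. [4] avoid the problem in bound majorization by drawing two independent batches, and Li and Orabona [7] avoid it by delaying the scaling factor. Separately, Nguyen et al. [10] observed that globally bounded gradients are incompatible with strong convexity.

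We show that both obstacles affect [1, Theorem 2]. **We therefore do not prove that theorem as printed. We disprove its non-vacuous form and prove a corrected one.** The correction uses the delay of [7] and the recursion of [5], and we claim neither idea. The rate proof is shorter than that of [1] in its treatment of the bound matrix, but its core is that of [5], with a missing base case supplied. To our knowledge the counterexample, the corrected constant, and the description of the limit of SPFB are new. The low-rank theorem [1, Theorem 3] is correct, and our contribution there is a much shorter proof. No proof below relies on a cited result.

## 2 Method

Take training points $j=1,\dots,T$ with labels $y_j\in\{1,\dots,n\}$ and features $\mathbf f_j(y)\in\mathbb R^d$. For $\lambda>0$ put

$$
Z_j(\theta)=\sum_{y=1}^n e^{\theta^\top \mathbf f_j(y)},\qquad
\ell_j(\theta)=\log Z_j(\theta)-\theta^\top \mathbf f_j(y_j)+\frac\lambda2\|\theta\|^2,\qquad
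L=\frac1T\sum_{j=1}^T\ell_j .
$$

Let $\theta^*$ minimize $L$, and let $R=\max_{j,y,y'}\|\mathbf f_j(y)-\mathbf f_j(y')\|$. Matrix norms are operator norms.

> **Algorithm 1 (partition function bound [2]).** Given $j$ and $\tilde\theta$, start from $z=e^{\tilde\theta^\top\mathbf f_j(1)}$, $m=\mathbf f_j(1)$, $\Sigma=0$. For $y=2,\dots,n$ compute
> $$\alpha=e^{\tilde\theta^\top\mathbf f_j(y)},\quad l=\mathbf f_j(y)-m,\quad u=\log\frac\alpha z,\quad \beta=\frac{\tanh(u/2)}{2u},\quad \kappa=\frac{\alpha}{z+\alpha},$$
> with $\beta=1/4$ if $u=0$, and update
> $$\Sigma\leftarrow\Sigma+\beta ll^\top,\qquad m\leftarrow m+\kappa l,\qquad z\leftarrow z+\alpha .$$
> Call the outputs $z_j$, $m_j$ and $\Sigma_j(\tilde\theta)$.

Our starting values are those that the initialization $z\to0^+$ of [1, 2] gives after the first label.

**Theorem 1 ([2]).** *For all $\theta,\tilde\theta$, with $\delta=\theta-\tilde\theta$,*

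$$
Z_j(\theta)\le z_j\exp\Big(\delta^\top m_j+\tfrac12\delta^\top\Sigma_j(\tilde\theta)\,\delta\Big).\tag{2.1}
$$

The vector $m$ is always the $\alpha$-weighted mean of the features seen so far. Hence $m_j=\nabla\log Z_j(\tilde\theta)$ and $\|l\|\le R$. Since $0<\beta\le1/4$,

$$
\Sigma_j(\tilde\theta)\succeq0,\qquad \|\Sigma_j(\tilde\theta)\|\le\operatorname{tr}\Sigma_j(\tilde\theta)\le nR^2/4.\tag{2.2}
$$

This observation replaces [1, Lemma 1].

### 2.1 Stochastic Partition Function Bound (SPFB)

Fix $\theta^1$ and draw $j_1,j_2,\dots$ independently and uniformly. We study the iteration

$$
\theta^{t+1}=\theta^t-\eta_tH_tg_t,\qquad \eta_t=\frac{\eta_0}t,\qquad H_t=(M_t+\lambda I)^{-1},\qquad g_t=\nabla\ell_{j_t}(\theta^t),\tag{2.3}
$$

with two choices of $M_t$:

- **SPFB** [1, Algorithm 2] uses $M_t=\Sigma_{j_t}(\theta^t)$.
- **Delayed SPFB** uses $M_1=0$ and $M_t=\Sigma_{j_{t-1}}(\theta^{t-1})$.

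Both need one sample and one call to Algorithm 1 per iteration. Write $\phi_t=\mathbb E[L(\theta^t)-L(\theta^*)]$. Consider positive constants such that, for all $t$ and $\theta$,

$$
\mu_1I\preceq H_t\preceq\mu_2I,\qquad \lambda_1I\preceq\nabla^2L(\theta)\preceq\lambda_2I,\qquad \mathbb E\|g_t\|^2\le\sigma^2.\tag{2.4}
$$

The conclusion of [1, Theorem 2] is that SPFB with $\eta_0>1/(2\mu_1\lambda_1)$ satisfies

$$
\phi_t\le\frac{Q}{t},\qquad Q=\max\{Q_0,\phi_1\},\qquad Q_0=\frac{\lambda_2\mu_2^2\eta_0^2\sigma^2}{2(2\mu_1\lambda_1\eta_0-1)}.\tag{2.5}
$$

In [1] the bound by $\sigma$ is required at every $\theta\in\mathbb R^d$. It is printed for the sampled loss and used for the sampled gradient. No such $\sigma$ exists in either case, because $\ell_j(\theta)\ge\lambda\|\theta\|^2/2$ and $\|\nabla\ell_j(\theta)\|\ge\lambda\|\theta\|-R$. The printed theorem is thus false if the existence of $\sigma$ is an assertion, and vacuous if it is a hypothesis.

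Condition (2.4) asks for the bound only where the argument of [1] uses it. It can always be met, but it does not imply (2.5).

**Theorem 2.** *Let $d=1$, $n=2$, $T=3$, $y_j=1$, and $\mathbf f_j(1)=-\mathbf f_j(2)=w_j$ with $(w_1,w_2,w_3)=(2,-1,-1)$. For every $\lambda>0$, $\eta_0>0$ and $\theta^1$, the iterates of SPFB are bounded and (2.4) holds, with $\mu_1,\mu_2,\lambda_1,\lambda_2$ independent of $\eta_0$. Nevertheless, $\phi_t$ does not tend to $0$.*

The step of [1] that fails takes the expectation of $H_tg_t$ as though $H_t$ did not depend on $j_t$. The delay makes this step valid. Put

$$
K=\frac{\lambda_2\mu_2^2}{\lambda_1\mu_1^2}\ge1,\qquad C=\max\{1,4/K\}\,Q_0 .
$$

**Theorem 3.** *For delayed SPFB on any data set, constants satisfying (2.4) exist, and $\mu_1,\mu_2,\lambda_1,\lambda_2$ can be chosen independently of $\eta_0$ and $\theta^1$. For any constants satisfying (2.4), if $\eta_0>1/(2\mu_1\lambda_1)$, then*

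$$
\phi_t\le C/t\qquad\text{for all }t\ge1 .
$$

*In particular, $\phi_t\le4Q/t$ always, and (2.5) holds as written whenever $K\ge4$.*

Doubling $\mu_2$ ensures $K\ge4$ without changing the admissible step sizes. So the constants can always be chosen to make (2.5) true for the delayed method. Section 3 shows that (2.5) does not hold for every choice.

The next theorem describes what remains true without the delay. For $n=2$ define

$$
w_j=\tfrac12\big(\mathbf f_j(y_j)-\mathbf f_j(3-y_j)\big),\qquad \tau(u)=\frac{\tanh u}{u},\qquad \rho=\max_j\frac{\|w_j\|^2}{\lambda+\|w_j\|^2}<1,
$$

with $\tau(0)=1$, and

$$
\bar\ell_j(\theta)=\frac12\|\theta\|^2-\int_0^{\theta^\top w_j}\frac{du}{\lambda+\|w_j\|^2\tau(u)},\qquad \bar L=\frac1T\sum_j\bar\ell_j .
$$

**Theorem 4.** *Let $\theta^t$ be generated by unmodified SPFB.*

*(a) If (2.4) holds and $\eta_0>1/(2\mu_1\lambda_1)$, then for all $t\ge1$,*

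$$
\phi_t\le \frac Ct+\varepsilon,\qquad \varepsilon=\frac{(\mu_2-\mu_1)\sigma^2}{8\mu_1\lambda_1}.
$$

*(b) Let $n=2$ and $\eta_0>1/(2(1-\rho^2))$. Then $\bar L$ has a unique minimizer $\bar\theta$, and $\mathbb E\|\theta^t-\bar\theta\|^2=O(1/t)$. If $\bar\theta=\theta^*$, then $\phi_t=O(1/t)$. Otherwise $\phi_t\to L(\bar\theta)-L(\theta^*)>0$.*

### 2.2 Low-rank bound

The low-rank construction of [1] stores $M=V^\top SV+D$. Here $V\in\mathbb R^{k\times d}$ has orthonormal rows, and $S$ and $D$ are nonnegative diagonal matrices, initially zero. It runs Algorithm 1 on each sample of a batch and replaces each update $\Sigma\leftarrow\Sigma+rr^\top$, where $r=\sqrt\beta\,l$, by the following step.

> **Algorithm 2 (low-rank step [1, Algorithm 3]).**
>
> 1. Put $p=Vr$, $a=V^\top p$ and $b=r-a$.
> 2. Diagonalize $S+pp^\top=U^\top AU$ with $U$ orthogonal. Let $q_i^\top$ be the rows of $A^{1/2}UV$, and put $q_{k+1}=b$.
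> 3. Let $q$ be a shortest vector among $q_1,\dots,q_{k+1}$, taking $q_{k+1}$ if $b=0$. Set $S\leftarrow A$ and $V\leftarrow UV$. If the chosen index is $i\le k$, replace $S_{ii}$ by $\|b\|^2$ and row $i$ of $V$ by $b^\top/\|b\|$.
> 4. Set $D\leftarrow D+\|a\|\|b\|I+\|q\|_1\operatorname{diag}|q|$, where $|q|$ is the entrywise absolute value.

The pseudocode of [1] prints the batch accumulator $z$ inside $\beta$. We use the running value for the current sample, as the proof in [1] does.

**Theorem 5.** *After any list $J$ of samples has been processed, $M\succeq\sum_{j\in J}\Sigma_j(\tilde\theta)$. Consequently, for each $j\in J$ and all $\theta$, with $\delta=\theta-\tilde\theta$,*

$$
Z_j(\theta)\le z_j\exp\Big(\delta^\top m_j+\tfrac12\delta^\top(V^\top SV+D)\,\delta\Big).
$$

This inequality is [1, Theorem 3]. The Supplement contains the proofs of all five theorems.

## 3 Examples

Three exact computations show why the changes in Theorem 3 are needed.

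**Mini-batches do not remove the bias.** On the data of Theorem 2, average the matrices and the gradients over any fixed number of independent draws. Let $\bar w$ be the batch mean of the $w_j$. Since $w_j^2=w_j+2$, Lemma 2 in the Supplement shows that the scaled gradient at $\theta=0$ is $-\bar w/(\bar w+2+\lambda)$. This is strictly convex in $\bar w\ge-1$, and $\bar w$ is nonconstant with mean zero. Its expectation is therefore positive, and the proof of Theorem 2 applies.

**The constant $Q$ can fail without any noise.** Take $d=1$, all features zero, $\lambda=1$, $\theta^1=1$ and $\eta_0=2$. Both methods produce $1,-1,0,0,\dots$, and (2.4) holds with all five constants equal to $1$. Then $Q=2/3$, but $\phi_2=1/2>Q/2$. The violation persists if the constants are perturbed slightly to make (2.4) strict. The cause is that the induction in [1, 5] multiplies its hypothesis by $1-2\mu_1\lambda_1\eta_0/t$, which is negative for small $t$.

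**The threshold $K=4$ is sharp for general stochastic gradients.** Work in the setting of Lemma 3 in the Supplement, with $1\le K<4$. Take $L(\theta)=\theta^2/2$, $H_t=1$, $\theta^1=0$ and $\eta_0=N$, a large integer. Let $g_t=\theta^t$, except that $g_N$ is a fair random sign. Then (2.4) holds with $\mu_1=K^{-1/2}$ and the other constants equal to $1$. Since $\phi_{N+1}=1/2$, we get $(N+1)\phi_{N+1}/Q\to2/\sqrt K>1$ as $N\to\infty$.

## 4 Discussion

The rate uses only two properties of the matrices $M_t$: they are positive semidefinite with uniformly bounded norm, and they are fixed before the gradient sample is drawn. It therefore also holds when $M_t$ comes from an independent sample, as in [4], and for the delayed low-rank method (see the end of Section D). Our results do not contradict the experiments of [1], which concern finitely many iterations with large batches. We leave open whether unmodified SPFB always converges to a single point when $n\ge3$.

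---

# Supplementary material

## A Proof for Theorem 2: failure of convergence

**Lemma 1.** *Suppose that $0\preceq M_t\preceq sI$ in (2.3). Then the iterates stay in a deterministic ball, and (2.4) holds with*

$$
\mu_1=\frac1{\lambda+s},\qquad\mu_2=\frac1\lambda,\qquad\lambda_1=\lambda,\qquad\lambda_2=\lambda+R^2
$$

*and a finite $\sigma$, which may depend on $\eta_0$ and $\theta^1$.*

*Proof.* The bounds on $H_t$ are immediate. The matrix $\nabla^2\log Z_j$ is the covariance of a distribution on a set of diameter at most $R$, which gives $\lambda_1$ and $\lambda_2$. Since $\|g_t-\lambda\theta^t\|\le R$,

$$
\|\theta^{t+1}\|\le\|I-\eta_t\lambda H_t\|\,\|\theta^t\|+\eta_tR/\lambda .
$$

For the finitely many $t<\eta_0$, the matrix norm is at most $1+\eta_0$. For $t\ge\eta_0$ it is at most $1-\eta_t\lambda\mu_1$, so $\|\theta^{t+1}\|$ is at most a convex combination of $\|\theta^t\|$ and $R/(\lambda^2\mu_1)$. Hence $\theta^t$ and $g_t$ are uniformly bounded. ∎

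**Lemma 2.** *Let $n=2$ and $u=\theta^\top w_j$. Then $\Sigma_j(\theta)=\tau(u)w_jw_j^\top$ and $\nabla\ell_j(\theta)=(\Sigma_j(\theta)+\lambda I)\theta-w_j$. Consequently,*

$$
(\Sigma_j(\theta)+\lambda I)^{-1}\nabla\ell_j(\theta)=\theta-\frac{w_j}{\lambda+\|w_j\|^2\tau(u)}=\nabla\bar\ell_j(\theta).\tag{A.1}
$$

*Proof.* Algorithm 1 makes one update, with $l=\pm2w_j$ and $\log(\alpha/z)=\pm2u$. Thus $\beta=\tau(u)/4$, which gives $\Sigma_j(\theta)$. Next, $\ell_j(\theta)=\log(2\cosh u)-u+\lambda\|\theta\|^2/2$ has gradient $(\tanh u)w_j-w_j+\lambda\theta$, and $(\tanh u)w_j=\Sigma_j(\theta)\theta$. Finally, $\Sigma_j(\theta)w_j=\|w_j\|^2\tau(u)w_j$ gives (A.1). ∎

**Proof of Theorem 2.** Lemma 1 and (2.2) give boundedness and (2.4). We have $\theta^*=0$, because $L'(0)=-\frac13\sum_jw_j=0$. By (A.1),

$$
\mathbb E\,\theta^{t+1}=\mathbb E\,\theta^t-\frac{\eta_0}t\,\mathbb E\,\bar L'(\theta^t),\qquad
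\bar L'(0)=\frac23\Big(\frac1{\lambda+1}-\frac1{\lambda+4}\Big)>0 .
$$

Suppose that $\phi_t\to0$. Strong convexity gives $\mathbb E|\theta^t|^2\le2\phi_t/\lambda\to0$. The iterates are bounded and $\bar L'$ is continuous, so $\mathbb E\,\bar L'(\theta^t)\to\bar L'(0)>0$. Since $\sum1/t$ diverges, $\mathbb E\,\theta^t\to-\infty$. This contradicts boundedness. ∎

## B Proof for Theorem 3: sub-linear convergence rate

**Lemma 3.** *Let $L$ be any twice continuously differentiable function, and let $\theta^{t+1}=\theta^t-(\eta_0/t)H_tg_t$ with $H_t$ symmetric. Assume (2.4), $\mathbb E[g_t\mid\theta^t,H_t]=\nabla L(\theta^t)$, and $c:=2\mu_1\lambda_1\eta_0>1$. Then $\phi_t\le C/t$ for all $t\ge1$.*

*Proof.* Put $G_t=\nabla L(\theta^t)$. Strong convexity gives

$$
L(\theta^*)\ge L(\theta^t)+\min_v\Big(G_t^\top v+\frac{\lambda_1}2\|v\|^2\Big)=L(\theta^t)-\frac{\|G_t\|^2}{2\lambda_1}.
$$

Together with Jensen's inequality, this yields

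$$
2\lambda_1\phi_t\le\mathbb E\|G_t\|^2\le\sigma^2.\tag{B.1}
$$

By conditioning, $\mathbb E[G_t^\top H_tg_t]=\mathbb E[G_t^\top H_tG_t]\ge2\mu_1\lambda_1\phi_t$. Taylor's theorem then gives

$$
\phi_{t+1}\le\phi_t-\frac{\eta_0}t\,\mathbb E[G_t^\top H_tg_t]+\frac{\lambda_2\mu_2^2\eta_0^2\sigma^2}{2t^2}
\le\Big(1-\frac ct\Big)\phi_t+\frac{(c-1)C}{t^2}.\tag{B.2}
$$

For $t\le c+1$, the claim follows from (B.1) alone:

$$
t\phi_t\le(c+1)\frac{\sigma^2}{2\lambda_1}\le\frac{c^2}{c-1}\cdot\frac{\sigma^2}{2\lambda_1}=\frac{4Q_0}K\le C .
$$

Every remaining index is $t+1$ with $t>c$. Then $1-c/t>0$, so induction and (B.2) give

$$
\phi_{t+1}\le \frac{C(t-1)}{t^2}\le \frac C{t+1}.\qquad∎
$$

**Proof of Theorem 3.** The constants exist by Lemma 1 and (2.2). In delayed SPFB the pair $(\theta^t,H_t)$ is a function of $j_1,\dots,j_{t-1}$, so it is independent of $j_t$. Hence $\mathbb E[g_t\mid\theta^t,H_t]=\nabla L(\theta^t)$, and Lemma 3 applies. ∎

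## C Proof for Theorem 4: the unmodified method

**(a)** Put $\xi_t=g_t-G_t$. We still have $\mathbb E[\xi_t\mid\theta^t]=0$. Thus (B.1) holds, $\mathbb E[G_t^\top\xi_t]=0$, and $\mathbb E\|G_t\|^2+\mathbb E\|\xi_t\|^2\le\sigma^2$. It follows that

$$
\big|\mathbb E[G_t^\top H_t\xi_t]\big|
=\Big|\mathbb E\Big[G_t^\top\Big(H_t-\frac{\mu_1+\mu_2}2I\Big)\xi_t\Big]\Big|
\le\frac{\mu_2-\mu_1}2\,\mathbb E\big[\|G_t\|\|\xi_t\|\big]\le\frac{\mu_2-\mu_1}4\,\sigma^2 .
$$

So (B.2) holds with $c\varepsilon/t$ added to its right-hand side. Equivalently, $\phi_t-\varepsilon$ satisfies the original recursion. It also satisfies the base case, and the same induction gives $\phi_t-\varepsilon\le C/t$.

**(b)** By (A.1), SPFB is ordinary stochastic gradient descent on $\bar L$. We check that $\bar L$ is strongly convex. For $u>0$,

$$
\Big(\frac1\tau\Big)'(u)=\frac{\sinh u\cosh u-u}{\sinh^2u}\in[0,1],
$$

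because $\sinh u\cosh u\ge u$ and $\sinh u\,(\cosh u-\sinh u)=(1-e^{-2u})/2\le u$. As $\tau$ is smooth and even, $|\tau'|\le\tau^2$ everywhere. Also $0<\tau\le1$. Differentiating (A.1), with $u=\theta^\top w_j$, gives

$$
\|\nabla^2\bar\ell_j(\theta)-I\|=\frac{\|w_j\|^4|\tau'(u)|}{(\lambda+\|w_j\|^2\tau(u))^2}
\le\Big(\frac{\|w_j\|^2\tau(u)}{\lambda+\|w_j\|^2\tau(u)}\Big)^2\le\rho^2 .
$$

Thus $(1-\rho^2)I\preceq\nabla^2\bar L\preceq(1+\rho^2)I$. The stochastic gradients $\nabla\bar\ell_{j_t}(\theta^t)$ are bounded by Lemma 1. Lemma 3, applied to $\bar L$ with identity scaling, gives $\mathbb E[\bar L(\theta^t)-\bar L(\bar\theta)]=O(1/t)$. Strong convexity turns this into $\mathbb E\|\theta^t-\bar\theta\|^2=O(1/t)$.

Both statements about $\phi_t$ now follow from

$$
|L(\theta)-L(\bar\theta)|\le\|\nabla L(\bar\theta)\|\,\|\theta-\bar\theta\|+\frac{\lambda_2}2\|\theta-\bar\theta\|^2 .\qquad∎
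$$

## D Proof for Theorems 1 and 5: low-rank bound

We include Theorem 1 for completeness. The scalar inequality in its proof is from [11], and the induction is from [2].

**Proof of Theorem 1.** Write $\log(1+e^x)=\log2+x/2+\psi(x^2)$, where $\psi(s)=\log\cosh(\sqrt s/2)$. The derivative $\psi'(s)=\tanh(\sqrt s/2)/(4\sqrt s)$ decreases, because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$. So $\psi$ lies below its tangent at $u^2$, whose slope is $\beta/2$. Since $\kappa=1/2+\beta u$, for every real $v$,

$$
\log\frac{z+\alpha e^v}{z+\alpha}=\frac v2+\psi\big((u+v)^2\big)-\psi(u^2)\le\kappa v+\frac\beta2v^2.\tag{D.1}
$$

We claim that each partial sum of $Z_j(\theta)$ is at most $z\exp(\delta^\top m+\frac12\delta^\top\Sigma\delta)$, with the current values of $z,m,\Sigma$. Equality holds after the first label. Each further term equals $\alpha e^{\delta^\top m+v}$ with $v=\delta^\top l$. Because $\Sigma\succeq0$, the new partial sum is at most

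$$
(z+\alpha e^v)\exp\big(\delta^\top m+\tfrac12\delta^\top\Sigma\delta\big).
$$

By (D.1), this is at most the claimed bound with the updated values. ∎

The next proof uses the same two matrix inequalities as [1], but verifies each in one line.

**Proof of Theorem 5.** The vector $b$ is orthogonal to the rows of $V$. Hence $a\perp b$, and Algorithm 2 keeps the rows orthonormal. Its steps 2 and 3 change $V^\top SV$ into $V^\top SV+aa^\top+bb^\top-qq^\top$. As $r=a+b$, the new matrix $M^+$ satisfies

$$
M^+-M-rr^\top=\big[\|a\|\|b\|I-ab^\top-ba^\top\big]+\big[\|q\|_1\operatorname{diag}|q|-qq^\top\big].
$$

Both brackets are positive semidefinite. The first vanishes if $a=0$ or $b=0$. Otherwise $\hat a=a/\|a\|$ and $\hat b=b/\|b\|$ are orthonormal, so for every $x$,

$$
2(\hat a^\top x)(\hat b^\top x)\le(\hat a^\top x)^2+(\hat b^\top x)^2\le\|x\|^2 .
$$

For the second, the Cauchy–Schwarz inequality gives

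$$
(q^\top x)^2\le\|q\|_1\;x^\top(\operatorname{diag}|q|)\,x .
$$

Thus $M^+\succeq M+rr^\top$. Summing over all steps gives $M\succeq\sum_{j\in J}\Sigma_j(\tilde\theta)$. Every summand is positive semidefinite, so Theorem 1 finishes the proof. ∎

**Remark.** One step changes $\operatorname{tr}S$ by $\|r\|^2-\|q\|^2$ and increases $\|D\|$ by at most $\frac12\|r\|^2+\sqrt d\,\|q\|^2$. So $\sqrt d\operatorname{tr}S+\|D\|$, which bounds $\|M\|$, increases by at most $(\sqrt d+\frac12)\|r\|^2$. By (2.2), the matrix built from one sample satisfies $0\preceq M\preceq(\sqrt d+\frac12)(nR^2/4)I$. Lemmas 1 and 3 therefore give Theorem 3 for the delayed low-rank method as well.
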